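# A sharp extension of the minimax theorem of Borenshtein, Shul'man and Ricceri to all finite dimensions

Claude

*Autonomous unpublished manuscript*

Let $f$ be a real function on the product of two non-empty sets $X$ and $Y$. Minimax theory, surveyed in [14], asks when

$$\sup_{y\in Y}\inf_{x\in X}f(x,y)=\inf_{x\in X}\sup_{y\in Y}f(x,y)\ . \tag{1}$$

We are concerned with results in which convexity in $x$ is replaced by a condition on local minima. The first of them is due to O. Yu. Borenshtein and V. S. Shul'man.

**THEOREM A** ([5], Theorem 1). - *Equality (1) is true if $X$ is a compact metric space, $Y$ is a real interval, $f$ is continuous, and:*

*$(a_1)$ all the functions $f(x,\cdot)$ are concave;*

*$(a_2)$ no function $f(\cdot,y)$ has a local minimum which is not global.*

J. Saint Raymond [13] replaced joint continuity with continuity in $y$ and lower semicontinuity in $x$. B. Ricceri then proved the next theorem, where $\tau_s$ is the topology whose closed sets are the sequentially $\tau$-closed sets.

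**THEOREM B** ([10], Theorem 1). - *Equality (1) is true if $Y$ is a real interval, $X$ carries two topologies $\tau$ and $\tau_1$ with $\tau_1\subseteq\tau_s$, and:*

*$(b_1)$ all the functions $f(x,\cdot)$ are quasi-concave and continuous;*

*$(b_2)$ with respect to $\tau_1$, all the functions $f(\cdot,y)$ are lower semicontinuous and all their local minima are global;*

*$(b_3)$ for some $\rho>\sup_Y\inf_Xf$ and some $y_0\in Y$, the set $\{x\in X:f(x,y_0)\le\rho\}$ is sequentially $\tau$-compact.*

In later work, Ricceri obtained (1) for convex sets $Y$ of any dimension, assuming that each $f(\cdot,y)$ has compact sublevel sets and a *unique* global minimum ([11], Theorem 1.1). He also gave results on intervals that dispense with quasi-concavity [12].

The condition on local minima, however, does not imply (1) in dimension two. If $X$ is the unit circle, $Y$ is the closed unit disc and $f(x,y)=\langle x,y\rangle$, then the two sides of (1) are $0$ and $1$ (compare [12], Remark 1). We therefore regard (1) as the case $k=1$ of the equality

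$$\sup_{y\in Y}\inf_{x\in X}f(x,y)=\inf_{x_1,\dots,x_k\in X}\ \sup_{y\in Y}\ \min_{1\le i\le k}f(x_i,y)\ . \tag{2}$$

The inequality $\le$ always holds, and (2) becomes stronger as $k$ decreases. If $Y\subseteq\mathbf R^n$ is compact and convex, then $(b_1)$ and Helly's theorem give (2) with $k=n+1$. For concave functions, this goes back to Bohnenblust, Karlin and Shapley [4].

In this paper we find, for every $n$, exactly how far the condition on local minima lowers that number. Under the hypotheses of Theorem B it drops to $n$. If compactness is assumed for every $y$, it drops to $\lfloor n/2\rfloor+1$. To our knowledge, only the case $n=1$ was known.

No separation axiom is imposed on $X$. A set is called *countably compact* if every sequence in it has a cluster point in it. A *polytope* is the convex hull of a non-empty finite set. We write $\mathbf R_+=[0,+\infty[$, and $|\cdot|$ is the Euclidean norm.

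Here is the main result.

**THEOREM 1.** - *Let $X$ be a non-empty topological space, $Y$ a non-empty convex subset of $\mathbf R^n$ $(n\ge1)$, and $f:X\times Y\to\mathbf R$ a function such that:*

*$(c_1)$ all the functions $f(x,\cdot)$ are quasi-concave and continuous;*

*$(c_2)$ all the functions $f(\cdot,y)$ are lower semicontinuous and all their local minima are global.*

*Fix a real number $\rho>\sup_Y\inf_Xf$ and put $L(y)=\{x\in X:f(x,y)\le\rho\}$. Then:*

*(i) if $L(y)$ is countably compact for some $y\in Y$, equality (2) holds with $k=n$;*

*(ii) if $L(y)$ is countably compact for every $y\in Y$, equality (2) holds with $k=\lfloor n/2\rfloor+1$.*

*For every $n$, both values of $k$ are the least possible, even when $f$ is bilinear and $Y$ is a simplex.*

Theorem B follows from the case $n=1$ of (i), applied to $(X,\tau_1)$. Indeed, a $\tau$-convergent sequence converges to the same point in $\tau_s$, so a sequentially $\tau$-compact set is countably $\tau_1$-compact.

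For concave functions, (ii) roughly halves the number of pure strategies required in [4]. It also gives an estimate for the gap in (1).

**COROLLARY 1.** - *Under the assumptions of (ii), let all the functions $f(x,\cdot)$ be concave, and let $k=\lfloor n/2\rfloor+1$. Then, for each $r>\sup_Y\inf_Xf$, there are $x_1,\dots,x_k\in X$ and $t_1,\dots,t_k\ge0$, with $\sum_it_i=1$, such that*

$$\sup_{y\in Y}\sum_{i=1}^kt_if(x_i,y)\le r\ .$$

*If, in addition, $f\ge0$, then*

$$\inf_X\sup_Yf\le\left(\lfloor n/2\rfloor+1\right)\sup_Y\inf_Xf\ . \tag{3}$$

PROOF. By (ii), there are $x_1,\dots,x_k$ with $\min_if(x_i,y)\le r$ for all $y\in Y$. So the convex set

$$\{a\in\mathbf R^k:\text{ there is }y\in Y\text{ with }a_i\le f(x_i,y)-r\text{ for all }i\}$$

misses the open positive orthant. Separating these two sets gives the $t_i$. Some $t_i$ is at least $1/k$, and, if $f\ge0$, the corresponding point satisfies $\sup_Yf(x_i,\cdot)\le kr$. $\triangle$

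Example 1 below shows that the constant in (3) is optimal for every odd $n$.

Assertion (ii) will be deduced from a theorem on sums of non-convex cones, and assertion (i) from a connectedness argument. We begin with the cones.

A function $\varphi:\mathbf R^N\to\mathbf R$ is *semiconcave* if $\varphi-C|\cdot|^2$ is concave for some $C$. It is *twice differentiable* at $u$ if it has a second order Taylor expansion at $u$. The symmetric matrix of that expansion is its *Hessian*. We use two classical facts ([6], Theorem A.2 and Lemma A.3).

*Alexandrov's theorem.* A semiconcave function is twice differentiable almost everywhere.

*Jensen's lemma.* If $\bar u$ is a strict local minimum of a semiconcave function $\varphi$, then every neighbourhood of $\bar u$ contains a set of positive measure each point of which is a local minimum of $\varphi+\langle a,\cdot\rangle$ for some $a\in\mathbf R^N$.

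By a *cone* we mean a non-empty set $S\subseteq\mathbf R^N$, not necessarily convex, such that $tS\subseteq S$ for all $t\ge0$. Let $q\in\{0,\dots,N-1\}$. We say that a closed cone $S$ has *property* $(G_q)$ if the following two conditions hold whenever $u\notin S$ and $w$ is a point of $S$ nearest to $u$:

- $w\neq0$;
- if $W$ is a linear subspace of codimension at most $q$ which contains $w$ and is orthogonal to $u-w$, then $w$ lies in the closure of $(S\cap W)\setminus\mathbf Rw$.

**PROPOSITION 1.** - *Let $S\subseteq\mathbf R^N$ be a closed cone with property $(G_q)$, and put $h=\frac12\,\mathrm{dist}(\cdot,S)^2$. Then $h$ is semiconcave and, at almost every point, its Hessian is negative semidefinite on some subspace of dimension $q+1$.*

PROOF. The function $\frac12|u|^2-h(u)=\sup_{v\in S}\left(\langle u,v\rangle-\frac12|v|^2\right)$ is convex, so $h$ is semiconcave. By the theorems of Alexandrov and Lebesgue, it suffices to consider a point $u$ where $h$ has a Hessian $A$, and which either is a density point of $S$ or lies outside $S$.

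In the first case, $u$ minimizes $h$, so $\nabla h(u)=0$ and $A\ge0$. If $A\ne0$, then $h(u+\xi)>0$ for all small $\xi$ whose direction lies in a certain non-empty open set. This is impossible at a density point of $S$. Hence $A=0$.

Now let $u\notin S$. Take a point $w\in S$ nearest to $u$, and put $p=u-w$. Both $w$ and $p$ are non-zero, and $\langle p,w\rangle=0$ because $S$ is a cone. Let $\Pi$ be the orthogonal projection onto $w^\perp$. Since $\mathbf R_+w\subseteq S$, the function

$$\delta(z)=\tfrac12|\Pi z|^2-h(z)$$

is non-negative near $u$, and it vanishes at $u$. Therefore $\nabla h(u)=\Pi u=p$ and $\Pi-A\ge0$.

For $t\in[0,1]$, we have $\delta(u+tu)=0$ by homogeneity, and $\delta(u-tp)=0$ because $w$ is also a point of $S$ nearest to $u-tp$. So the quadratic form of $\Pi-A$ vanishes at $u$ and at $p$. As $\Pi-A\ge0$, both vectors lie in its kernel. Thus

$$Ap=p\ ,\qquad Aw=0\ ,$$

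and $\{p,w\}^\perp$ is invariant under $A$.

Suppose that the conclusion fails at $u$. Then $A$ has at least $N-q$ positive eigenvalues, counted with multiplicity. Hence it is positive definite on a subspace $E\subseteq\{p,w\}^\perp$ of dimension at least $N-q-1$. Apply $(G_q)$ to $W=\mathbf Rw\oplus E$. After rescaling the points so obtained, we get $\xi_j\in E\setminus\{0\}$ with $\xi_j\to0$ and $w+\xi_j\in S$. Consequently

$$h(u+\xi_j)\le\tfrac12|p|^2=h(u)\ .$$

On the other hand, $\langle p,\xi_j\rangle=0$, so for large $j$

$$h(u+\xi_j)-h(u)=\tfrac12\langle A\xi_j,\xi_j\rangle+o(|\xi_j|^2)>0\ .$$

This contradiction proves the proposition. $\triangle$

The following theorem is the geometric core of the paper.

**THEOREM 2.** - *For $i=1,\dots,k$, let $S_i\subseteq\mathbf R^N$ be a closed cone with property $(G_{q_i})$, and assume that*

$$\sum_{i=1}^k(q_i+1)\ge N\ .$$

*Then, for every unit vector $e\in\mathbf R^N$, there are $v_i\in S_i$, not all zero, such that $v_1+\dots+v_k\in\mathbf R_+e$.*

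PROOF. Suppose that there are no such vectors. Put $h_i=\frac12\,\mathrm{dist}(\cdot,S_i)^2$ and, for $u=(u_1,\dots,u_k)\in(\mathbf R^N)^k$,

$$s(u)=\sum_{i=1}^ku_i\ ,\qquad H(u)=\sum_{i=1}^kh_i(u_i)+\mathrm{dist}(s(u),\mathbf R_+e)^2\ .$$

The function $H$ is continuous, positively homogeneous of degree $2$, and positive outside the origin. So $H(u)\ge2\epsilon|u|^2$ for some $\epsilon>0$ and all $u$. It follows that

$$J(u)=H(u)-\epsilon|u|^2-\langle e,s(u)\rangle$$

is coercive, and so has a global minimum $\bar u$. Since $J(te,0,\dots,0)<0$ for small $t>0$, we have $J(\bar u)<0$. Hence $\bar u$ belongs to the open set

$$\Omega=\{u:\langle e,s(u)\rangle>0\}\ .$$

On $\Omega$ we have $\mathrm{dist}(s(u),\mathbf R_+e)=|Qs(u)|$, where $Q$ is the orthogonal projection onto $e^\perp$.

The function $\varphi(u)=J(u)+\frac\epsilon2|u-\bar u|^2$ is semiconcave, and $\bar u$ is a strict minimum of it. By Jensen's lemma, Proposition 1 and Fubini's theorem, there is $u\in\Omega$ with the following two properties:

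- $u$ is a local minimum of the sum of $\varphi$ and a linear function;
- each $h_i$ has at $u_i$ a Hessian $A_i$ which is negative semidefinite on a subspace $V_i$ of dimension $q_i+1$.

The Hessian of $\varphi$ at $u$ then exists and is positive semidefinite. That is,

$$\sum_{i=1}^k\langle A_i\xi_i,\xi_i\rangle+2|Qs(\xi)|^2-\epsilon|\xi|^2\ge0\qquad\text{for all }\xi\in(\mathbf R^N)^k\ . \tag{4}$$

But $V_1\times\dots\times V_k$ has dimension at least $N$, while $e^\perp$ has dimension $N-1$. So $Qs(\xi)=0$ for some non-zero $\xi\in V_1\times\dots\times V_k$, and this $\xi$ violates (4). $\triangle$

**REMARK 1.** - The idea of adding counts of Hessian eigenvalues that hold almost everywhere is modelled on Słodkowski's work on $q$-plurisubharmonic functions and on sets with the local maximum property ([15], [16]). The joint use of Alexandrov's theorem and Jensen's lemma is standard in the theory of viscosity solutions [6]. For the Hessian of the squared distance in higher codimension, see [1].

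We now return to functions of two variables. In Proposition 2 and Theorems 3 and 4, $Y\subseteq\mathbf R^n$ is convex and has non-empty interior. So every non-empty relatively open subset of $Y$ has interior points in $\mathbf R^n$.

Let $X$ be a non-empty topological space. We call $g:X\times Y\to\mathbf R$ *admissible* if each $g(x,\cdot)$ is quasi-concave and continuous, and each $g(\cdot,y)$ is lower semicontinuous and takes some negative value. We then put

$$\Phi(x)=\{y\in Y:g(x,y)>0\}\ ,\qquad F(y)=\{x\in X:g(x,y)\le0\}\ .$$

The sets $\Phi(x)$ are convex and open in $Y$, and the sets $F(y)$ are non-empty and closed.

We say that $g$ has *property* $(P_q)$ if, for every polytope $\sigma\subseteq Y$ of dimension less than $q$, the function $x\mapsto\max_{y\in\sigma}g(x,y)$ has no local minimum with value $0$. Thus $(P_0)$ is no restriction, and $(P_1)$ says that no $g(\cdot,y)$ has a local minimum with value $0$.

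For $z\in\mathbf R^n$, we write $\hat z=(z,1)\in\mathbf R^{n+1}$.

**PROPOSITION 2.** - *Let $g$ be an admissible function with property $(P_q)$, $0\le q\le n$, and let all the sets $F(y)$ be countably compact. Let $P\subseteq Y$ be a polytope such that $\Phi(x)\cap P$ has non-empty interior for every $x\in X$. Put*

$$S(x)=\{v\in\mathbf R^{n+1}:\langle v,\hat z\rangle\le0\ \text{ for all }z\in\Phi(x)\cap P\}\ ,\qquad S=\bigcup_{x\in X}S(x)\ .$$

*Then $S$ is a closed cone with property $(G_q)$.*

PROOF. Let $C(x)$ be the closure of $\Phi(x)\cap P$. It is a compact convex subset of $P$ on which $g(x,\cdot)\ge0$. The set $S(x)$ is a closed convex cone, and it contains no line because $C(x)$ has interior points. By the bipolar theorem, its polar cone is $\{t\hat z:t\ge0,\ z\in C(x)\}$.

The graph $\Gamma=\{(x,v):v\in S(x)\}$ is closed in $X\times\mathbf R^{n+1}$, since its complement is

$$\bigcup_{z\in P}\,(X\setminus F(z))\times\{v:\langle v,\hat z\rangle>0\}\ .$$

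We first show that $S$ is closed. Let $v_j\in S(x_j)$ and $v_j\to v$. If $P\subseteq\Phi(x_j)$ for infinitely many $j$, then $\langle v,\hat z\rangle\le0$ on $P$, and so $v\in S$. Otherwise, by the convexity of the sets $\Phi(x_j)$, there is a vertex $a$ of $P$ such that $x_j\in F(a)$ for infinitely many $j$. Then $\{x_j\}$ has a cluster point $x$, and $(x,v)\in\Gamma$.

Next, let $u\notin S$, let $w$ be a point of $S$ nearest to $u$, and put $p=u-w$. Fix $x\in X$ with $w\in S(x)$. Since $w$ is the projection of $u$ onto $S(x)$, the vector $p$ lies in the polar cone of $S(x)$. Thus $p=t\hat y$, with $t>0$ and $y\in C(x)$.

The point $y$ is determined by $p$. So the same reasoning gives $y\in C(x')$, and hence $g(x',y)\ge0$, for every $x'$ such that $w\in S(x')$. As $g(\cdot,y)$ takes a negative value, some $S(x')$ does not contain $w$. Therefore

$$\max_{z\in P}\,\langle w,\hat z\rangle>0\ . \tag{5}$$

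In particular, $w\ne0$.

Now let $W$ be a subspace of codimension at most $q$ which contains $w$ and is orthogonal to $p$. Suppose that $w$ is not in the closure of $(S\cap W)\setminus\mathbf Rw$. The set

$$\sigma=\{z\in P:\hat z\in W^\perp\}$$

contains $y$ and is a polytope of dimension less than $q$. We shall contradict $(P_q)$ by showing that $x$ is a local minimum, with value $0$, of $\psi=\max_{z\in\sigma}g(\cdot,z)$.

The affine function $z\mapsto\langle w,\hat z\rangle$ vanishes on $\sigma$ and is non-positive on $\Phi(x)\cap P$, which is open in $P$. A point of $\sigma\cap\Phi(x)$ would be a local, hence global, maximum of this function on $P$, against (5). So $\sigma\cap\Phi(x)=\emptyset$, that is, $\psi(x)\le0$.

By our supposition, $w/|w|$ is isolated among the unit vectors of $S\cap W$. Hence the set

$$Z=\{v\in S\cap W:|v|=1,\ v\ne w/|w|\}$$

is compact. It does not meet $S(x)$. Indeed, $-w\notin S(x)$; and if $v\in(S(x)\cap W)\setminus\mathbf Rw$, the points $w+v/j$ would lie in $(S\cap W)\setminus\mathbf Rw$ and converge to $w$. Since $\Gamma$ is closed and $Z$ is compact, there is a neighbourhood $V$ of $x$ such that $S(x')\cap Z=\emptyset$ for all $x'\in V$. This means that

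$$S(x')\cap W\subseteq\mathbf R_+w\qquad\text{for all }x'\in V\ . \tag{6}$$

Let $x'\in V$, and suppose that $\sigma\cap C(x')=\emptyset$. Then the compact convex set $C(x')\times\{1\}$ misses the subspace $W^\perp$. Strict separation gives $v\in W$ such that $\max_{z\in C(x')}\langle v,\hat z\rangle<0$. This $v$ is a non-zero interior point of $S(x')$ and, by (6), a positive multiple of $w$. Hence $w$ is interior to $S$, which is impossible for a point nearest to $u\notin S$.

Thus $\sigma$ meets $C(x')$, and so $\psi(x')\ge0$, for every $x'\in V$. Together with $\psi(x)\le0$, this gives the required contradiction. $\triangle$

Theorem 2 and Proposition 2 yield a statement more general than (ii), in which each $x_i$ has its own space and its own function.

**THEOREM 3.** - *For $i=1,\dots,k$, let $g_i:X_i\times Y\to\mathbf R$ be admissible, and let $q_i\in\{0,\dots,n\}$. Assume that:*

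*$(d_1)$ $g_i$ has property $(P_{q_i})$ for every $i$;*

*$(d_2)$ the set $\{x\in X_i:g_i(x,y)\le0\}$ is countably compact for every $i$ and every $y\in Y$;*

*$(d_3)$ $\sum_{i=1}^k(q_i+1)\ge n+1$.*

*Then there are $x_1\in X_1,\dots,x_k\in X_k$ such that $\min_ig_i(x_i,y)\le0$ for all $y\in Y$.*

PROOF. Let $\Phi_i$ and $F_i$ be associated with $g_i$. Suppose, on the contrary, that all the sets

$$U(x_1,\dots,x_k)=\Phi_1(x_1)\cap\dots\cap\Phi_k(x_k)$$

are non-empty. Fix a dense subset $D=\{d_1,d_2,\dots\}$ of the interior of $Y$. Each of these sets meets $D$. We claim that, for some $m$, each of them meets $\{d_1,\dots,d_m\}$.

If not, choose for every $j$ points $x_i^j\in X_i$ such that $U(x_1^j,\dots,x_k^j)$ misses $\{d_1,\dots,d_j\}$. Passing to a diagonal subsequence, we may assume that, for each $i$ and each $d\in D$, the relation $d\in\Phi_i(x_i^j)$ is either eventually true or eventually false.

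For each $i$, choose $x_i\in X_i$ as follows. If the relation is eventually true for every $d\in D$, take any point. Otherwise $\{x_i^j\}_j$ lies eventually in some $F_i(d)$, and we take a cluster point of this sequence.

In both cases, every $d\in D\cap\Phi_i(x_i)$ belongs to $\Phi_i(x_i^j)$ for all large $j$. In the second case, this is because the neighbourhood $X_i\setminus F_i(d)$ of $x_i$ contains $x_i^j$ for infinitely many $j$. So a point of $D\cap U(x_1,\dots,x_k)$ belongs to $U(x_1^j,\dots,x_k^j)$ for all large $j$. This is absurd, and the claim follows.

Take a polytope $P\subseteq Y$ having $d_1,\dots,d_m$ in its interior. Every set $U(x_1,\dots,x_k)\cap P$ then has interior points. Proposition 2 provides closed cones $S_i=\bigcup_{x\in X_i}S_i(x)\subseteq\mathbf R^{n+1}$ with property $(G_{q_i})$. By Theorem 2, applied with $e=(0,\dots,0,1)$, there are $x_i\in X_i$ and $v_i\in S_i(x_i)$, the $v_i$ not all zero, such that $\sum_iv_i=te$ with $t\ge0$.

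Let $y$ be an interior point of $U(x_1,\dots,x_k)\cap P$. Each affine function $z\mapsto\langle v_i,\hat z\rangle$ is non-positive near $y$, so it is negative at $y$ unless $v_i=0$. Hence $t=\sum_i\langle v_i,\hat y\rangle<0$, a contradiction. $\triangle$

**REMARK 2.** - When all the $q_i$ vanish, Theorem 3 is a form of Lovász's colourful Helly theorem (see [2]). For functions affine in $y$, statements of this kind concern Carathéodory numbers. These were lowered under connectedness assumptions in [7] and [8]. Bárány and Karasev [3] lowered them, also in colourful form, for compact sets whose projections of a given dimension are convex. Dimension counts like $(d_3)$ occur in the versions of Carathéodory's theorem for faces of convex sets (see [9]).

We turn to the case where only one set $F(y)$ is countably compact. The maximization of an endpoint function in the next proof is taken from Ricceri's proof of Theorem 2 of [10]. We combine it with *Fenchel's theorem* ([7]; see also [8]): each point of the convex hull of a compact connected set in $\mathbf R^n$ is a convex combination of at most $n$ points of that set.

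**THEOREM 4.** - *Let $g:X\times Y\to\mathbf R$ be an admissible function with property $(P_1)$, and let $F(y_0)$ be countably compact for some $y_0\in Y$. Then there are $x_1,\dots,x_n\in F(y_0)$ such that $\min_ig(x_i,y)\le0$ for all $y\in Y$.*

PROOF. We may assume that $y_0=0$. Suppose that $\Phi(x_1)\cap\dots\cap\Phi(x_n)\neq\emptyset$ for all $x_1,\dots,x_n\in F(0)$. For $x\in F(0)$, put

$$T(x)=\{b\in\mathbf R^n:|b|=1,\ \langle b,y\rangle\ge0\ \text{ for all }y\in\Phi(x)\}\ .$$

This set is non-empty, because $\Phi(x)$ is convex and does not contain $0$. It is connected, being the set of unit vectors of a convex cone which contains no line. As in Proposition 2, the graph of $x\mapsto T(x)$ is closed in $F(0)\times\mathbf R^n$. Since $F(0)$ is countably compact, it follows that $T=\bigcup_{x\in F(0)}T(x)$ is compact.

We claim that no non-empty set $M\subseteq T$, open and closed in $T$, lies in an open half-space $\{b:\langle b,d\rangle>0\}$.

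Assume that such $M$ and $d$ exist, and put

$$B=\{x\in F(0):T(x)\cap M\neq\emptyset\}\ ,\qquad B'=\{x\in F(0):T(x)\setminus M\ne\emptyset\}\ .$$

Both sets are closed in $X$, since $M$ and $T\setminus M$ are compact. They are disjoint, since each $T(x)$ is connected. Moreover, $B\cup B'=F(0)$ and $B\ne\emptyset$.

For $x\in X$, consider the interval $I(x)=\{t\ge0:td\in\Phi(x)\}$. It is non-empty if $x\in B$. Otherwise, separating $\Phi(x)$ from $\mathbf R_+d$ would give $b\in T(x)\subseteq M$ with $\langle b,d\rangle\le0$.

The function $\alpha(x)=\inf I(x)$ is upper semicontinuous on $B$, because each set $\{x\in X:t\in I(x)\}$ is open. As $B$ is countably compact, $\alpha$ attains its maximum $\alpha^*$ over $B$ at some point $x^*$.

Fix $c\in I(x^*)$ and put $y^*=\alpha^*d$. This point lies on the segment from $0$ to $cd$, hence in $Y$. It does not belong to $\Phi(x^*)$. If $\alpha^*=0$, this is because $x^*\in F(0)$; if $\alpha^*>0$, it is because $\Phi(x^*)$ is open in $Y$. Thus $c>\alpha^*$ and $g(x^*,y^*)\le0$.

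Let $x$ belong to the open neighbourhood $X\setminus(F(cd)\cup B')$ of $x^*$. Then $c\in I(x)$. Also $\inf I(x)\le\alpha^*$, since either $x\in B$ or $0\in I(x)$. Hence $]\alpha^*,c]\subseteq I(x)$, and continuity gives $g(x,y^*)\ge0$. So $x^*$ is a local minimum of $g(\cdot,y^*)$ with value $0$, against $(P_1)$. The claim is proved.

Let $T_0$ be a connected component of $T$. It is the intersection of the open and closed subsets of $T$ which contain it. If $T_0$ lay in an open half-space $\{b:\langle b,d\rangle>0\}$, then by compactness so would one of those subsets, against the claim. Therefore $0$ belongs to the convex hull of $T_0$.

By Fenchel's theorem, $0$ is a convex combination of vectors $b_i\in T(x_i)$, with $x_1,\dots,x_n\in F(0)$. But at an interior point $y$ of $\Phi(x_1)\cap\dots\cap\Phi(x_n)$ we have $\langle b_i,y\rangle>0$ for all $i$, a contradiction. $\triangle$

Two examples will give the optimality statements. In both, $Y$ is the $n$-dimensional simplex

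$$\Delta=\Big\{x=(x_0,\dots,x_n)\in\mathbf R_+^{n+1}:\sum_jx_j=1\Big\}\ ,$$

whose affine hull we identify with $\mathbf R^n$. The space $X$ is a subset of $\Delta$ containing the vertices $e_0,\dots,e_n$, and $f(x,y)=\langle x,y\rangle$. Thus

$$\sup_Y\inf_Xf=\frac1{n+1}\ .$$

We shall use the following observation.

$(*)$ Let $\psi$ be convex on $\Delta$, and let $x$ be a local minimum of $\psi_{|X}$. If $x$ is a limit of points $z$, interior to $X$ relative to $\Delta$, with $\psi(z)=\psi(x)$, then $\psi(x)=\min_\Delta\psi$.

Indeed, such a point $z$ close enough to $x$ is a local, hence global, minimum of $\psi$ on $\Delta$.

**EXAMPLE 1.** - For an integer $q\ge0$ and $0<c<1/(q+1)$, consider the compact set

$$X_c=\{x\in\Delta:|x|^2\ge c\}\ .$$

Let $\sigma\subseteq\Delta$ be a polytope of dimension less than $q$, and let $x$ be a local minimum of $\psi=\max_{y\in\sigma}\langle\cdot,y\rangle$ on $X_c$.

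If $|x|^2>c$, then $(*)$ applies with $z=x$. If $|x|^2=c$, then, by the Cauchy-Schwarz inequality, $x$ has at least $q+2$ non-zero coordinates. The linear span of $\sigma$ has dimension at most $q$. So there is $v\ne0$, supported on those coordinates and orthogonal to $\sigma$, with $\sum_jv_j=0$ and $\langle x,v\rangle\ge0$. Then $(*)$ applies with $z=x+tv$, for small $t>0$.

In both cases, $x$ is a global minimum of $\psi$ on $\Delta$, and comparison with the barycentre gives $\psi(x)\le1/(n+1)$. Consequently, on $X_c\times\Delta$, the function $f-r$ is admissible and has property $(P_q)$ for every $r>1/(n+1)$. When $q=1$, we have also proved that $f$ satisfies $(c_2)$.

Now suppose that $\sum_{i=1}^k(q_i+1)\le n$. Choose $c_i\in\,]0,1/(q_i+1)[$ so that $s=\sum_i1/c_i<n+1$. Any point $x^i\in X_{c_i}$ has a coordinate, of index $j(i)$ say, which is at least $c_i$. Given such points $x^1,\dots,x^k$, the point $y=s^{-1}\sum_ic_i^{-1}e_{j(i)}$ lies in $\Delta$ and satisfies

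$$\min_{1\le i\le k}\langle x^i,y\rangle\ge\frac1s>\frac1{n+1}\ . \tag{7}$$

Taking $r\in\,]1/(n+1),1/s[$, we see that Theorem 3 fails for every choice of the $q_i$ which violates $(d_3)$.

Finally, $\inf_{X_c}\sup_\Delta f\ge c$. Taking $q=1$ and letting $c\to1/2$, we see that no constant smaller than $(n+1)/2$ is possible in (3).

**EXAMPLE 2.** - Let $n\ge2$. Write $x=(x_0,x')$ and put $\gamma(x)=x_0+|x'|$. Fix $c$ with $\frac{2n+1}{2n+2}<c<1$, and let

$$X=\{x\in\Delta:\gamma(x)>c\}\cup\{x\in\Delta:\gamma(x)=c,\ x_0>0\}\ .$$

For $y_0=(0,\frac1n,\dots,\frac1n)$ and $\frac1{n+1}<\rho<\frac1n$, the set

$$L(y_0)=\{x\in\Delta:\gamma(x)\ge c,\ x_0\ge1-n\rho\}$$

is compact.

To check $(c_2)$, let $x$ be a local minimum of $\langle\cdot,y\rangle$ on $X$. If $\gamma(x)>c$, then $(*)$ applies with $z=x$. If $\gamma(x)=c$, then $x_0>0$ and, as $c<1$, at least two coordinates of $x'$ are positive. So there is $v=(v_0,v')\ne0$, supported on the positive coordinates of $x$, with $\sum_jv_j=0$ and $\langle v,y\rangle=0$.

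If $v'\notin\mathbf Rx'$, the function $t\mapsto\gamma(x+tv)$ is strictly convex. If $v'=\lambda x'$, then $\lambda\ne0$ and $\gamma(x+tv)=1-(1+\lambda t)(1-c)$ for small $|t|$. Either way, $\gamma(x+tv)>c$ for values of $t$ arbitrarily close to $0$, and $(*)$ applies. So $(c_2)$ holds.

For $x\in X$, put $\mu=\max_{j\ge1}x_j$. Then

$$c\le x_0+\sqrt{(1-x_0)\mu}\le\frac{1+x_0+\mu}2\ ,$$

and so $x_0+\mu\ge2c-1$. Given $x^1,\dots,x^{n-1}\in X$, choose a set of $n$ indices containing $0$ and, for each $x^i$, an index $j\ge1$ at which the corresponding maximum $\mu$ is attained. Let $y\in\Delta$ have the value $1/n$ at these indices. Then

$$\min_{1\le i\le n-1}\langle x^i,y\rangle\ge\frac{2c-1}n>\frac1{n+1}\ . \tag{8}$$

*Proof of Theorem 1.* If $Y$ is a single point, (2) is trivial. If (2) holds for some $k$, it holds for every larger $k$. Hence, passing to the affine hull of $Y$, we may assume that $Y$ has non-empty interior in $\mathbf R^n$.

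Let $k=n$ in case (i) and $k=\lfloor n/2\rfloor+1$ in case (ii), and denote by $\beta$ the right-hand side of (2). Suppose that (2) is false. Choose a real number $r$ with

$$\sup_Y\inf_Xf<r<\min\{\rho,\beta\}\ .$$

The function $g=f-r$ is admissible. By $(c_2)$, every local minimum of $g(\cdot,y)$ is global, so its value is negative. Thus $g$ has property $(P_1)$. Each $F(y)$ is a closed subset of $L(y)$, so it is countably compact whenever $L(y)$ is.

In case (i), apply Theorem 4. In case (ii), apply Theorem 3 with $g_i=g$ and $q_i=1$ for all $i$, noting that $2k\ge n+1$. In both cases we obtain $x_1,\dots,x_k\in X$ such that $\min_if(x_i,y)\le r$ for all $y\in Y$. This gives $\beta\le r$, contrary to the choice of $r$. So (i) and (ii) hold.

It remains to prove optimality, which is trivial for $n=1$. Let $n\ge2$. By (8), Example 2 satisfies the assumptions of (i) but not equality (2) with $k=n-1$. In Example 1, take $k=\lfloor n/2\rfloor$, all the $q_i$ equal to $1$, and all the $c_i$ equal to a number $c\in\,]\frac k{n+1},\frac12[$. Then $f$ satisfies the assumptions of (ii) on $X_c\times\Delta$, while (7) shows that (2) fails for this $k$. $\triangle$
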